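# The Memory Complexity of Entropic Fictitious Play for Finite-sum Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropic fictitious play (EFP) minimizes an entropy-regularized convex loss over probability measures by repeatedly calling a Gibbs sampler. For a loss with $n$ terms, Nitanda et al. (2023) showed that the Gibbs potential can be kept in $n$ numbers, however long the method runs. We determine how far this can be reduced. With parameter dimension $d$, regularization $\lambda$ and accuracy $\epsilon$, the optimal number of bits is, up to logarithmic factors,
$$M_*=\min\Big\{n,\ \frac d\epsilon,\ \sqrt{\frac{d}{\lambda\epsilon}},\ \frac1{\lambda\epsilon}\Big\}.$$
The upper bound comes from a new implementation that stores a few particles and a few running averages. The lower bound covers every randomized method that samples from the same Gibbs family, even if it can reread the data at will. With fewer than a constant times $M_*$ bits, such a method needs exponentially many oracle calls. For $\lambda=\epsilon=n^{-1/2}$ and $\log n\ll d\le n$, the optimal memory is $\tilde\Theta(\sqrt{nd})$.

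## 1 Introduction

This paper studies the memory needed to minimize
$$\mathcal L(\mu)=\frac1n\sum_{i=1}^n\ell_i(\mathbb E_\mu[h_i])+\lambda\,\mathrm{KL}(\mu\|\nu)\tag{1}$$
over probability measures on $\mathbb R^d$. Here the $\ell_i$ are convex losses, the $h_i$ are bounded features, and $\nu$ is Gaussian. The standard example is a two-layer network in the mean-field regime, where $h_i(\theta)$ is the response of neuron $\theta$ to the $i$-th input.

Entropic fictitious play (Chen et al., 2023) solves (1) by mixing the current measure with its proximal Gibbs distribution. A direct implementation keeps every particle it has drawn, at a cost of $d$ numbers each. Chen et al. control this growth by discarding particles at random. Nitanda et al. (2023) observed that the Gibbs potential depends on the particles only through the $n$ predictions $\mathbb E_\mu[h_i]$, which can be updated online. This makes EFP a form of gradient boosting whose memory does not grow with the number of rounds. The dual coordinate method of Oko et al. (2022) also keeps $n$ numbers.

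One can therefore store either particles or predictions, and it is natural to ask whether anything smaller suffices. Existing lower bounds do not answer this. Those for conditional gradient methods count atoms or oracle calls (Jaggi, 2013; Lan, 2013), whereas a briefly described Gibbs measure can spread over arbitrarily many atoms. Memory–query tradeoffs for convex optimization (Marsden et al., 2022; Menart et al., 2026) concern first-order oracles for nonsmooth functions. They do not model a method that stores a point of $\mathbb R^d$ and later recovers $n$ numbers from it by rereading the data. We know of no earlier memory lower bound for (1).

### 1.1 Our Contributions

- We introduce *anchored EFP* (Algorithm 1). With $j$ stored particles and $k\ge1/\lambda$ stored predictions, it reaches error $O(1/(\lambda jk))$ (Theorem 1). The two resources add in the memory cost $jd+k$ but multiply in the accuracy. Tuning them gives $\tilde O(M_*)$ bits with polynomially many oracle calls (Corollary 1).
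- We prove that $\Omega(M_*)$ bits are necessary unless the number of calls is $\exp(\Omega(\min\{n,d,1/\lambda\}))$ (Theorem 2). This holds for the squared loss with smooth features.
- For $\epsilon\ge\lambda$, the lower bound persists, up to a logarithm, when the method only has to produce one random neuron with a near-optimal law.

For example, take $\lambda=\epsilon=n^{-1/2}$ and $d=\sqrt n$. Storing all predictions, storing $1/\epsilon$ particles, and subsampling $1/(\lambda\epsilon)$ data points each cost $n$ numbers. The optimal memory is $\tilde\Theta(n^{3/4})$.

### 1.2 Notations

For $u,v\in\mathbb R^n$ we write $\langle u,v\rangle=\frac1n\sum_iu_iv_i$ and $\|u\|^2=\langle u,u\rangle$. The unnormalized inner product is $u\cdot v$. We set $h=(h_i)_{i\le n}$ and $\mathcal L_*=\min\mathcal L$. The letter $C$ denotes absolute constants that may change between lines. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(2ndG/(\lambda\epsilon))$, where $G$ is defined below.

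## 2 Preliminaries

### 2.1 Problem Setup

We rescale $\theta$ so that $\nu=\mathcal N(0,I_d)$, and take $\lambda,\epsilon\in(0,1]$. Up to constants, the following conditions are those of the discrete-time analysis in Nitanda et al. (2023).

**Assumption 1.** Each $h_i:\mathbb R^d\to[-1,1]$ is $G$-Lipschitz, with $G\ge1$. Each $\ell_i$ satisfies $0\le\ell_i''\le1$ on $\mathbb R$ and $|\ell_i'|\le2$ on $[-1,1]$.

For a bounded potential $V$, let $q[V]\propto e^{-V/\lambda}\nu$. Then
$$\mathbb E_\mu[V]+\lambda\mathrm{KL}(\mu\|\nu)=\lambda\mathrm{KL}(\mu\|q[V])-\lambda\log\mathbb E_\nu[e^{-V/\lambda}].\tag{2}$$
For $g\in\mathbb R^n$ we write $q_g=q[\langle g,h\rangle]$. Given predictions $H\in[-1,1]^n$, put $g_i=\ell_i'(H_i)$. The proximal Gibbs distribution is $\hat\mu_H=q_g$, and the dual value is
$$\mathcal D(H)=\frac1n\sum_i\big(\ell_i(H_i)-g_iH_i\big)-\lambda\log\mathbb E_\nu[e^{-\langle g,h\rangle/\lambda}].$$
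Let $b_i^H(z)=\ell_i(z)-\ell_i(H_i)-g_i(z-H_i)\ge0$. Equation (2) gives a form of the duality theorem of Nitanda et al. (2022):
$$\mathcal L(\mu)-\mathcal D(H)=\frac1n\sum_ib_i^H(\mathbb E_\mu[h_i])+\lambda\mathrm{KL}(\mu\|\hat\mu_H).\tag{3}$$

By Brouwer's theorem, $H\mapsto\mathbb E_{\hat\mu_H}[h]$ has a fixed point $H^*$. By (3), $\mu_*=\hat\mu_{H^*}$ is the unique minimizer of $\mathcal L$. Define $\Delta(H)=\mathcal L_*-\mathcal D(H)\ge0$. A nonnegative function with $b''\le1$ satisfies $(b')^2\le2b$, so (3) at $\mu_*$ yields
$$\frac1n\sum_i\big(\ell_i'(H_i)-\ell_i'(H_i^*)\big)^2\le2\Delta(H).\tag{4}$$
These facts, and Lemma 1 below, hold for any reference probability measure and do not use the bound on $\ell_i'$.

### 2.2 Gibbs Methods and Their Memory

The losses and all parameters are known. The features are accessed through *probes*. A probe at $\theta$ returns the whole vector $h(\theta)$ together with all derivatives that exist there.

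**Definition 1 (Gibbs method).** A Gibbs method with $M$ bits consists of a controller and a decoder, which share a random seed. Round $t$ proceeds as follows.

1. The controller, which may probe and remembers everything, chooses $w_t\in\{0,1\}^M$.
2. The decoder computes $g_t\in\mathbb R^n$ from $t$, $w_t$, the seed, and its own adaptive probes in this round.
3. The controller receives a fresh sample $\theta_t\sim q_{g_t}$.

The method has *budget* $N$ if the total number of rounds and probes is at most $N$.

It *$\epsilon$-represents* the solution if its last Gibbs measure $q$ satisfies $\mathbb E[\mathcal L(q)]\le\mathcal L_*+\epsilon$. It *$\epsilon$-samples* the solution if the controller outputs a point $\theta_{\rm out}$ with $\mathcal L(\mathrm{Law}(\theta_{\rm out}))\le\mathcal L_*+\epsilon$.

Representing is the goal of Nitanda et al. (2023), whose predictor is drawn from the last Gibbs measure. By convexity, representing implies sampling.

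**Example 1.** Consider any program with read-only access to the data that calls an exact sampler for $q_g$, computing the entries of $g$ on demand. If its writable memory has $M$ bits, it is a Gibbs method: $w_t$ is the memory content at the time of the call. With an exact inner sampler and finite precision, this includes all the implementations mentioned in Section 1.

Definition 1 is more generous than Example 1, since it charges only for the description of the potential. Our lower bound holds in the generous model. Our algorithm is a program of the kind in Example 1.

## 3 Anchored Entropic Fictitious Play

### 3.1 The One-particle Update

Set $H^{(0)}=0$ and $\alpha_t=2/(t+2)$, and iterate
$$\theta_t\sim\hat\mu_{H^{(t)}},\qquad H^{(t+1)}=(1-\alpha_t)H^{(t)}+\alpha_th(\theta_t).\tag{5}$$
To run (5) *with horizon $T$* means to draw $\tau\in\{0,\dots,T-1\}$ with probability proportional to $\tau+1$ and return $H^{(\tau)}$. For $t\ge1$,
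$$H^{(t)}=\sum_{r<t}\frac{2(r+1)}{t(t+1)}h(\theta_r).\tag{6}$$
The state can therefore be stored either as predictions or as particles.

### 3.2 Anchoring and Subsampling

We first run (5) briefly, storing particles, and call the result $A$ the *anchor*. Write $b_i=b_i^A$. By (3), problem (1) is equivalent to minimizing
$$B(\mu)+\lambda\mathrm{KL}(\mu\|\hat\mu_A),\qquad B(\mu)=\frac1n\sum_ib_i(\mathbb E_\mu[h_i]).$$
The new losses are nonnegative and smooth, and the optimal value $\Delta(A)$ is small. Such a problem tolerates heavy subsampling. We draw i.i.d. uniform indices $I_1,\dots,I_k$ and minimize
$$\tilde B(\mu)+\lambda\mathrm{KL}(\mu\|\hat\mu_A),\qquad\tilde B(\mu)=\frac1k\sum_{l=1}^kb_{I_l}(\mathbb E_\mu[h_{I_l}]).\tag{7}$$
Correcting a subsampled loss with a full gradient at an anchor is a familiar device (Johnson and Zhang, 2013; Shamir et al., 2014). It saves memory here because the full gradient is encoded by a few particles.

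> **Algorithm 1: Anchored EFP.** Input: $j,k,T$.
>
> 1. Run (5) on problem (1) with horizon $j$. Store only the particles, which encode $A$ through (6).
> 2. Draw and store $I_1,\dots,I_k$.
> 3. Run (5) on problem (7) with horizon $T$. Store only the $k$ running predictions $z_1,\dots,z_k$.
> 4. Return the proximal Gibbs distribution of (7) at the final $z$.

The measures in steps 3 and 4 are $q[V]$ with
$$V=\frac1n\sum_i\ell_i'(A_i)h_i+\frac1k\sum_l\big(\ell_{I_l}'(z_l)-\ell_{I_l}'(A_{I_l})\big)h_{I_l}.\tag{8}$$
This potential has the form $\langle g,h\rangle$ and satisfies $|V|\le6$. The state consists of at most $(j-1)d+2k+O(1)$ numbers. One pass over the data evaluates $V$ or $\nabla V$ with $O(d)$ further numbers. The price is that each $A_i$ must be recomputed from up to $j$ feature values.

## 4 Convergence with Small Memory

The first lemma adapts the usual primal-dual analysis of conditional gradient methods (Jaggi, 2013; Bach, 2015).

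**Lemma 1.** The update (5) with horizon $T$ satisfies $\mathbb E[\Delta(H^{(\tau)})]\le8/(T+1)$.

*Proof.* Let $f(H)=\frac1n\sum_i\ell_i(H_i)$. Define $\rho_0=0$ and $\rho_{t+1}=(1-\alpha_t)\rho_t+\alpha_t\lambda\mathrm{KL}(\hat\mu_{H^{(t)}}\|\nu)$. Set $e_t=\mathbb E[f(H^{(t)})+\rho_t]-\mathcal L_*$.

For $t\ge1$, let $\bar\mu_t$ be the expected mixture of the $\hat\mu_{H^{(r)}}$ with the weights in (6). Jensen's inequality gives $e_t\ge\mathcal L(\bar\mu_t)-\mathcal L_*\ge0$. Smoothness of $f$, the bound $\|h(\theta_t)-H^{(t)}\|\le2$, and (2) give
$$e_{t+1}\le(1-\alpha_t)e_t-\alpha_t\mathbb E[\Delta(H^{(t)})]+2\alpha_t^2.$$
Multiplying by $(t+1)(t+2)/2$ and summing yields $\sum_{t<T}(t+1)\mathbb E[\Delta(H^{(t)})]\le4T$. ∎

The next lemma bounds the cost of subsampling. Its first part is a stability argument (Bousquet and Elisseeff, 2002), sharpened by smoothness as in Srebro et al. (2010).

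**Lemma 2.** Fix $A$, and let $\tilde\mu$ minimize (7).

(a) If $\lambda k\ge1$, then $\mathbb E[\mathcal L(\tilde\mu)]-\mathcal L_*\le8\Delta(A)/(\lambda k)$.

(b) If $k\ge2$, then $\mathbb E[\mathcal L(\tilde\mu)]-\mathcal L_*\le\Delta(A)+Cd\log^4(dGk/\lambda)/k$.

*Proof.* Comparing $\tilde\mu$ with $\mu_*$ in (7) gives
$$\mathbb E[\tilde B(\tilde\mu)+\lambda\mathrm{KL}(\tilde\mu\|\hat\mu_A)]\le\Delta(A).\tag{9}$$
We prove (a) here and (b) in Appendix A.

Replace $I_1$ by an independent copy $I_1'$, and let $\tilde\mu'$ be the new minimizer. The variables $X=|b_{I_1}'(\mathbb E_{\tilde\mu}[h_{I_1}])|$ and $X'=|b_{I_1'}'(\mathbb E_{\tilde\mu'}[h_{I_1'}])|$ have the same law. Moreover, $\mathbb E[X^2]\le2\mathbb E[\tilde B(\tilde\mu)]$.

Each minimizer has the potential (8) evaluated at its own predictions. Call these potentials $V,V'$, and let $\eta=\|\tilde\mu-\tilde\mu'\|_{L^1}$. By Pinsker's inequality,
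$$\lambda\eta^2\le\lambda\big(\mathrm{KL}(\tilde\mu\|\tilde\mu')+\mathrm{KL}(\tilde\mu'\|\tilde\mu)\big)=-\int(V-V')\,\mathrm d(\tilde\mu-\tilde\mu')\le\frac{(X+X')\eta}{k}.$$
In the last step, the indices $l\ge2$ contribute nonpositive terms because $b_i'$ is nondecreasing. Thus $\eta\le u(X+X')$ with $u=1/(\lambda k)\le1$. Since $I_1$ is independent of $\tilde\mu'$,
$$\mathbb E[B(\tilde\mu)]=\mathbb E\big[b_{I_1}(\mathbb E_{\tilde\mu'}[h_{I_1}])\big]\le\mathbb E\big[\tilde B(\tilde\mu)+X\eta+\eta^2/2\big]\le(1+4u+4u^2)\,\mathbb E[\tilde B(\tilde\mu)].$$
Now (3) and (9) give $\mathbb E[\mathcal L(\tilde\mu)]-\mathcal D(A)\le(1+8u)\Delta(A)$. ∎

**Theorem 1.** Under Assumption 1, if $\lambda k\ge1$, the output $q$ of Algorithm 1 satisfies
$$\mathbb E[\mathcal L(q)]-\mathcal L_*\le\frac{64}{\lambda jk}+\frac{32}{\lambda\sqrt T}.$$
For every $k\ge2$, the same bound holds with the first term replaced by $8/j+Cd\log^4(dGk/\lambda)/k$.

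*Proof.* By Lemmas 1 and 2, it suffices to show $\mathbb E|\mathcal L(q)-\mathcal L(\tilde\mu)|\le32/(\lambda\sqrt T)$. Let $V_0,V_1$ be the potentials of $\tilde\mu$ and $q$. Lemma 1 and (4), applied to problem (7), give $\mathbb E\|V_1-V_0\|_\infty\le4/\sqrt T$. Along $V_u=(1-u)V_0+uV_1$,
$$\frac{\mathrm d}{\mathrm du}\mathcal L(q[V_u])=-\frac1\lambda\mathrm{Cov}_{q[V_u]}\Big(\frac1n\sum_i\ell_i'(\mathbb E_{q[V_u]}[h_i])h_i-V_u,\ V_1-V_0\Big).$$
The first argument of the covariance is bounded by $8$, which proves the claim. ∎

**Corollary 1.** Under Assumption 1, a Gibbs method with $\tilde O(M_*)$ bits and budget $O(\lambda^{-2}\epsilon^{-3})$ $\epsilon$-represents the solution.

*Proof.* Take $T=\lceil(128/(\lambda\epsilon))^2\rceil$, and choose $j,k$ according to the term that attains $M_*$.

| $M_*$ | $j$ | $k$ |
|---|---|---|
| $n$ | $1$ | each index once, so that $\tilde\mu=\mu_*$ |
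| $d/\epsilon$ | $\lceil32/\epsilon\rceil$ | $\tilde O(d/\epsilon)$ |
| $\sqrt{d/(\lambda\epsilon)}$ | $\lceil(d\lambda\epsilon)^{-1/2}\rceil$ | $\lceil128M_*\rceil$ |
| $1/(\lambda\epsilon)$ | $1$ | $\lceil128M_*\rceil$ |

In the third row $d\ge\epsilon/\lambda$, so $\lambda k\ge1$ and $j\le\lceil1/\epsilon\rceil$. In every row the error is at most $3\epsilon/4$ and the state has $\tilde O(M_*)$ numbers. There are at most $j+T$ rounds, with $O(j)$ probes each. Appendix A shows that logarithmically many bits per number add at most $\epsilon/4$ to the error. ∎

## 5 The Matching Lower Bound

Let $m_0=\min\{n,d,1/\lambda\}$, and note that $M_*\ge m_0$. We first fix a sufficiently small absolute constant $\kappa>0$. We then fix $c_0>0$ sufficiently small and $C_0$ sufficiently large, both depending only on $\kappa$.

**Assumption 2.** The number $n$ is even, $\epsilon\le c_0$, $m_0\ge C_0\log n$, and $G\ge C_0(n+d^2+1/\lambda)$.

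The instance hides $K$ random feature vectors in rare regions of $\mathbb R^d$. An accurate potential must lower the log-density on most of these regions by about $R\asymp1/(\lambda K)$. A further region, the decoy, forces the dual vector to be short.

The decoder can then handle a hidden vector in two ways. It can be told an address where that vector occurs, which costs about $d$ bits. Or it can be told a short dual vector correlated with it, which costs about $R^2\lambda/\epsilon$ bits. This suggests a total of $\min\{Kd,1/(K\lambda\epsilon)\}$ bits, which we optimize over $K$.

### 5.1 The Hard Instance

**Parameters.** Set
$$D=\min\{d-2,\lfloor\kappa M_*\rfloor\},\qquad K=\lfloor\kappa M_*/D\rfloor,\qquad R=\frac1{4\lambda K},$$
$$S=\min\{R,R^2/D\},\qquad s=S/24,\qquad p=2^{-\lfloor\min\{D,\,1/(16\lambda)\}\rfloor}.$$
Since $D\ge\kappa m_0/2$, we may assume that $D/\log n$ and $1/\lambda$ exceed any absolute constant. We also have
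$$\kappa M_*/2\le KD\le\kappa n,\qquad\epsilon/\lambda\le32\kappa S.\tag{10}$$
For the last inequality, note that $\epsilon/\lambda=4K\epsilon R=16K^2\lambda\epsilon R^2$. It is therefore enough to check $K\epsilon\le2\kappa$ and $K^2D\lambda\epsilon\le2\kappa$. If $D=d-2$, these follow from $M_*\le d/\epsilon$ and $M_*^2\le d/(\lambda\epsilon)$. Otherwise $K=1$, and they follow from $\epsilon\le c_0$ and $M_*\le1/(\lambda\epsilon)$.

**Cells.** Write $\theta=(x_1,\dots,x_d)$. Under $\nu$, the variable $U=e^{-(x_1^2+x_2^2)/2}$ is uniform on $(0,1)$. The *address* $z=(\mathrm{sign}\,x_3,\dots,\mathrm{sign}\,x_{D+2})$ is uniform and independent of $U$. For a number $\sigma\in[1/4,2]$ chosen below, place the following intervals of $U$ consecutively, starting at $0$:

- a *decoy band* of length $\sigma pe^{-R-s}/4$;
- *band $0$*, of length $\sigma e^{-R}/4$;
- *bands $1,\dots,K$*, each of length $1/(4K)$.

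A *cell* is specified by a band and an address. All decoy cells are *active*. In band $r\in\{0,\dots,K\}$, the active cells are those whose address lies in a uniformly random set $\mathcal A_r$ of size $p2^D$. These sets are independent. The *target* $\Theta_0$ is the union of the active cells of band $0$.

**Features.** Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Let $\varrho\in(0,1)$ be the relative position of $U$ in its band. On active cells put
$$\chi=\phi(100\varrho)\,\phi(100(1-\varrho))\prod_{l=3}^{D+2}\phi(100D|x_l|),$$
and elsewhere put $\chi=0$. The conditional law of $\chi$ under $\nu$ is the same in every active cell. The *plateau* $\{\chi=1\}$ has conditional probability at least $0.97$.

Let $v$ denote a uniform vector in $\{\pm1\}^{n/2}$, independent of everything else. Fix an odd map $\xi:\{\pm1\}^D\to\{\pm1\}^{n/2}$ such that
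$$\sup_{a,x}\big|\mathbb P_z(a\cdot\xi(z)\ge x)-\mathbb P_v(a\cdot v\ge x)\big|\le2^{-D/4}.\tag{11}$$
To obtain it, choose i.i.d. values on the addresses with first sign $+1$ and extend oddly. Halfspaces have VC dimension $n/2+1$, so the expected supremum is at most $C\sqrt{n/2^D}$ (Vershynin, 2018, Theorem 8.3.23).

Finally, draw independent copies $v_1,\dots,v_K$ of $v$. Let $u(\theta)$ equal $v_r$ in band $r\ge1$, equal $\xi(z)$ in the decoy band, and vanish elsewhere. Define
$$h=\big(\chi u,\ (1-\chi)\mathbf 1\big)\in\mathbb R^{n/2}\times\mathbb R^{n/2}.$$
These features are smooth because $\chi$ vanishes near cell boundaries. To bound their gradients, use $|\nabla U|=U\sqrt{2\log(1/U)}$. In bands $1,\dots,K$ this gives $|\nabla\varrho|\le4K$. In the other two bands, $U$ is at most twice the band length and at least $e^{-C/\lambda}$ on the support of $\chi$. Hence $|\nabla h_i|\le C(K+\lambda^{-1/2}+D^{3/2})\le G$.

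**Losses.** Let $\psi=\chi$ in bands $1,\dots,K$ and $\psi=0$ elsewhere. Define
$$V^\circ=(1-\chi)/2+\lambda R\psi,\qquad\mu^\circ=q[V^\circ].$$
Recall that $R\le1/(4\lambda)$ and $p\ge e^{-1/(16\lambda)}$. In units of $pe^{-R}/4$, the measure $e^{-V^\circ/\lambda}\nu$ therefore has the following masses.

| Region | Total mass at most | Plateau mass at least |
|---|---|---|
| active cells of bands $1,\dots,K$ | $1$ | $0.97$ |
| target | $\sigma$ | $0.97\sigma$ |
| decoy band | $\sigma e^{-s}$ | $0.97\sigma e^{-s}$ |
| everything else | $4e^{-3/(16\lambda)}$ | $0$ |

Thus $\mathbb E_{\mu^\circ}[\psi]$ is above $1/2$ at $\sigma=1/4$ and below $1/2$ at $\sigma=2$. Choose $\sigma$ so that it equals $1/2$. The total mass in these units then lies in $[1.94,2]$.

We use the losses $\ell_i(z)=(z-y_i)^2/2$ with $y=(0,-\mathbb E_{\mu^\circ}[\chi]\mathbf 1)$. Neither $\sigma$ nor $y$ depends on the random objects $\mathcal A_r,v_r$, and Assumption 1 holds. With $\bar v=\frac1K\sum_rv_r$, oddness of $\xi$ gives
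$$\mathbb E_{\mu^\circ}[h]-y=(\bar v/2,\mathbf 1).\tag{12}$$

### 5.2 Analysis via Keys

For $g\in\mathbb R^n$, let $a=(g_1,\dots,g_{n/2})/(n\lambda)$ and $a_0=\sum_{i>n/2}g_i/(n\lambda)$. Then
$$\langle g,h\rangle/\lambda=\chi\,a\cdot u+(1-\chi)a_0.\tag{13}$$

**Definition 2 (Key).** The vector $g$ is a *key* if

1. $\mathbb P_v(a\cdot v\ge R/2)\le e^{-D/768}$, and
2. $a\cdot v_r\ge R/2$ for at least half of the indices $r\in\{1,\dots,K\}$.

The following lemmas are proved in Appendix B. The first two show that accuracy forces a key.

**Lemma 3.** Let $\mu$ be a random measure, possibly depending on the instance, with $\mathbb E[\mathcal L(\mu)-\mathcal L_*]\le\epsilon$. Then $\mathbb E[\mathrm{KL}(\mu\|\mu^\circ)]\le80\sqrt\kappa S$. If $S\ge2000$, then also $\mathbb E[\mu(\Theta_0)]\ge1/5$.

**Lemma 4.** The vector $g$ is a key in each of the following cases:

(a) $S\ge2000$ and $q_g(\Theta_0)>p+16e^{-s}$;

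(b) $S<2000$ and $\mathrm{KL}(q_g\|\mu^\circ)\le160\sqrt\kappa S$.

The third shows that a short message cannot describe a key.

**Lemma 5.** Run a Gibbs method with $M\le c_0M_*$ and $N\le e^{c_0m_0}$ on the random instance. Each of the following events has probability at most $0.01$:

(a) some $g_t$ is a key;

(b) $\theta_{\rm out}\in\Theta_0$, although no sample $\theta_t$ lies in $\Theta_0$.

Together they give the lower bound.

**Theorem 2.** Under Assumption 2, there are squared losses with labels in $[-1,1]$ for which the following holds. Consider any Gibbs method with $M$ bits and budget $N\le e^{c_0m_0}$.

(i) If it $\epsilon$-represents the solution for all smooth features satisfying Assumption 1, then
$$M>c_0\min\Big\{n,\ \frac d\epsilon,\ \sqrt{\frac d{\lambda\epsilon}},\ \frac1{\lambda\epsilon}\Big\}.$$

(ii) If $\epsilon\ge\lambda$ and $N\le e^{\epsilon/\lambda}$, the same bound holds when the method only $\epsilon$-samples the solution.

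*Proof.* Suppose $M\le c_0M_*$, and average the accuracy guarantee over the random instance.

(i) Apply Lemma 3 to the last Gibbs measure $q$. If $S\ge2000$, then $q(\Theta_0)>1/10>p+16e^{-s}$ with probability at least $1/10$. If $S<2000$, then $\mathrm{KL}(q\|\mu^\circ)\le160\sqrt\kappa S$ with probability at least $1/2$. In both cases, Lemma 4 makes the last query a key with probability at least $1/10$. This contradicts Lemma 5(a).

(ii) By (10), $S\ge\epsilon/(32\kappa\lambda)\ge2000$. Lemma 3, applied to the law of $\theta_{\rm out}$ given the instance, yields $\mathbb P(\theta_{\rm out}\in\Theta_0)\ge1/5$.

By Lemma 4(a), a query that is not a key returns a target point with probability at most $p+16e^{-s}$. We have $p\le2^{1-\kappa m_0/2}$ and $s\ge\epsilon/(768\kappa\lambda)$, so the two bounds on $N$ give $N(p+16e^{-s})\le0.01$. Lemma 5 now gives $\mathbb P(\theta_{\rm out}\in\Theta_0)\le0.03$, a contradiction. ∎

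**Remark 1.** Suppose $\epsilon\ge\lambda$, $3\le N\le e^{c_0m_0}$ and $\epsilon\log N\le c_0$. Applying (ii) at accuracy $\epsilon\log N$ shows that $\epsilon$-sampling needs more than $c_0M_*/\log N$ bits.

**Remark 2.** The proof is unchanged if the controller is told $v_1,\dots,v_K$ and every $g_t$. These determine $\mathbb E_{q_{g_t}}[h]$, so Theorem 2 also covers methods that receive exact Gibbs expectations.

## Conclusion

Corollary 1 and Theorem 2 determine the memory complexity of Gibbs methods for (1) up to logarithmic factors. The $n$ running averages of Nitanda et al. (2023) are optimal when $n$ is the smallest term of $M_*$. Otherwise they can be replaced by a smaller state, which in the intermediate regime combines particles and predictions.

The lower bound treats the sampler as a black box and uses potentials that are linear in the features, as in EFP. Its features are smooth but are not those of a network with a fixed activation. Nonlinear potentials and specific architectures remain open, as does the complexity of $\epsilon$-sampling when $\epsilon\ll\lambda$.

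## Appendix A. Remaining Proofs for the Upper Bound

Every measure $q[V]$ with $|V|\le6$ has density at most $e^{12/\lambda}$ with respect to $\nu$. For $\delta\le1/2$, such a measure gives mass at most $\delta$ to the complement of the centered cube of half-side $\sqrt{2\log(2d/\delta)+24/\lambda}$.

Cover this cube by a grid of mesh $\delta/(G\sqrt d)$. A grid point takes $Cd\log(dG/(\lambda\delta))$ bits. Inside the cube, rounding to the grid changes each $h_i$ by at most $\delta$.

*Proof of Lemma 2(b).* Consider the class of functions $i\mapsto\mathbb E_\mu[h_i]$ with $\mathrm d\mu/\mathrm d\nu\le e^{12/\lambda}$. It contains the predictor of $\tilde\mu$. Take $\delta=1/k$. Each member is uniformly within $3\delta$ of a convex combination of the features at grid points. By the maximal inequality for finitely many sub-Gaussian variables, the worst-case Rademacher complexity of the class satisfies
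$$\mathfrak R_k^2\le Cd\log(dGk/\lambda)/k.$$

We use the following consequence of Srebro et al. (2010, Theorem 1). Suppose a loss is nonnegative, $1$-smooth, and bounded by $2$ on the range of the class. Then, with probability at least $1-1/k$, every member's risk is at most twice its empirical risk plus $C(\mathfrak R_k^2\log^3k+(\log k)/k)$.

The losses $b_i$ meet these conditions, so
$$\mathbb E[B(\tilde\mu)]\le2\mathbb E[\tilde B(\tilde\mu)]+Cd\log^4(dGk/\lambda)/k.$$
Combining this with (3) and (9) proves the claim. ∎

*Finite precision in Corollary 1.* Round the stored particles to the grid. After each update, round the $z_l$ toward zero to multiples of $\delta$. Couple this run with the exact run, using the same indices and stopping times.

Suppose both runs have so far drawn the same particles, all inside the cube. Their potentials then differ by at most $(T+2)\delta$. Their next Gibbs measures therefore differ by at most $2(T+2)\delta/\lambda$ in total variation. So the coupling fails with probability at most $C(j+T)^2\delta/\lambda$.

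On failure, the excess objective is at most $16$, since $|\ell_i'|\le2$ and $\lambda\mathrm{KL}(q\|\nu)\le12$. On success, the covariance bound in the proof of Theorem 1 shows that the two objectives differ by at most $8(T+2)\delta/\lambda$. Taking $\delta=\lambda\epsilon/(C(j+T)^2)$ adds at most $\epsilon/4$ to the expected error. ∎

## Appendix B. Proofs for the Lower Bound

### B.1 Accurate Solutions

*Proof of Lemma 3.* Let $g^\circ=(\bar v/2,\mathbf 1)$ and $g'=(\bar v/2,0)$. Direct computation gives
$$\langle g',h\rangle=\lambda(R\psi+\zeta),\qquad\langle g^\circ,h\rangle=V^\circ+\lambda\zeta,\qquad\zeta=\frac{2R\chi}n{\sum_{r'}}'v_{r'}\cdot u,$$
where the sum omits $r'=r$ in band $r\ge1$.

Condition on the sets $\mathcal A_r$, which fixes $\mu^\circ$. At each point, $\zeta$ is either zero or $\chi$ times one of $2^D+K$ Rademacher sums. By (10), each sum has variance at most $2KR^2/n\le2\kappa R^2/D$. Put
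$$Y=\log\mathbb E_{\mu^\circ}\big[e^{-4(\zeta-\mathbb E_{\mu^\circ}[\zeta])}\big]\ge0.$$
Jensen's inequality gives $\mathbb E[Y]\le16\kappa R^2/D$. Also $Y\le8\|\zeta\|_\infty$ and $\log(2(2^D+K))\le D$, so the sub-Gaussian maximal inequality gives $\mathbb E[Y]\le16\sqrt\kappa R$. Hence $\mathbb E[Y]\le16\sqrt\kappa S$.

Let $\Gamma=\mathbb E_\mu[h]-\mathbb E_{\mu^\circ}[h]$ and $X=\mathbb E_\mu[\zeta]-\mathbb E_{\mu^\circ}[\zeta]$. By (12) and (2),
$$\mathcal L(\mu)-\mathcal L(\mu^\circ)=\lambda\mathrm{KL}(\mu\|\mu^\circ)+\lambda X+\tfrac12\|\Gamma\|^2.$$
For $t\in[0,1]$ we have
$$\tfrac12\|\Gamma\|^2\ge t\langle g',\Gamma\rangle-\tfrac{t^2}2\|g'\|^2=t\lambda\big(R(\mathbb E_\mu[\psi]-\tfrac12)+X\big)-\tfrac{t^2}2\|g'\|^2.$$
The Donsker–Varadhan inequality gives $-4X\le\mathrm{KL}(\mu\|\mu^\circ)+Y$. Thus $(1+t)X\ge-\frac12(\mathrm{KL}(\mu\|\mu^\circ)+Y)$. Using $\mathcal L(\mu^\circ)\ge\mathcal L_*$, $\mathbb E\|g'\|^2=\lambda R/2$ and (10), we obtain
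$$\mathbb E\Big[\tfrac12\mathrm{KL}(\mu\|\mu^\circ)+tR\big(\mathbb E_\mu[\psi]-\tfrac12\big)\Big]\le40\sqrt\kappa S+Rt^2/4.\tag{14}$$
The choice $t=0$ proves the first claim.

Now let $S\ge2000$. The choice $t=1/4$ in (14), with $S\le R$, gives $\mathbb E[\mathbb E_\mu[\psi]]\le5/8$. Therefore $\mathbb E[\mu(\psi\ge7/8)]\le5/7$.

Let $E=\{\psi<7/8\}\setminus\Theta_0$. It consists of the decoy band, the points outside active cells, and the parts of the active cells of bands $1,\dots,K$ where $\chi<7/8$. The last set has mass at most $e^{-1/(32\lambda)}$ in the units of the table. Since $s\le1/(96\lambda)$,
$$\mu^\circ(E)\le\frac{2e^{-s}+4e^{-3/(16\lambda)}+e^{-1/(32\lambda)}}{1.94}\le4e^{-s}\le e^{-s/2}.$$
Data processing gives $\mu(E)\log(1/\mu^\circ(E))\le\mathrm{KL}(\mu\|\mu^\circ)+\log2$. It follows that
$$\mathbb E[\mu(E)]\le48\big(80\sqrt\kappa+(\log2)/S\big)\le1/16.$$
Hence $\mathbb E[\mu(\Theta_0)]\ge1-5/7-1/16>1/5$. ∎

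### B.2 Accuracy Forces a Key

The following tail estimate follows, with other constants, from Montgomery-Smith (1990). We give a direct proof.

**Lemma A.** Suppose $\mathbb P_v(a\cdot v\ge x)\le e^{-L}$ with $x>0$ and $L\ge6$. Then, for every $x'\ge4x$,
$$\mathbb P_v(a\cdot v\ge x')\le\exp\big(-L(x'/x)^2/64\big).$$

*Proof.* Assume $a\ne0$, and let $\Lambda(t)=\sum_i\log\cosh(ta_i)$. For $\gamma\ge1$ we have $\Lambda(\gamma t)\le\gamma^2\Lambda(t)$. Choose $t>0$ with $\Lambda(t)=L/4$. By the Paley–Zygmund inequality,
$$\mathbb P_v\big(e^{ta\cdot v}\ge\tfrac12e^{L/4}\big)\ge\tfrac14e^{2\Lambda(t)-\Lambda(2t)}\ge\tfrac14e^{-L/2}>e^{-L}.$$
Hence $tx\ge L/4-\log2\ge L/8$. Chernoff's bound gives $\mathbb P_v(a\cdot v\ge x')\le\exp(-\gamma tx'+\gamma^2L/4)$. Take $\gamma=x'/(4x)$. ∎

*Proof of Lemma 4(a).* Let $Z=\mathbb E_\nu[e^{-\langle g,h\rangle/\lambda}]$ and $W=\nu(\Theta_0)=\sigma pe^{-R}/4\le p/2$. By (13),
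$$q_g(\Theta_0)\le W\max\{1,e^{-a_0}\}/Z.$$
The points outside active cells have $\nu$-mass at least $1/2$, so $Z\ge e^{-a_0}/2$. If $a_0<0$, this would give $q_g(\Theta_0)\le p$. Hence $a_0\ge0$ and $Z\le We^s/16$.

Restricting the integral $Z$ to plateaus, and using that $\xi$ is odd, gives
$$Z\ge\frac p{8K}\sum_{r=1}^Ke^{-a\cdot v_r},\qquad Z\ge\tfrac12We^{-s}\,\mathbb E_z[e^{a\cdot\xi(z)}].$$
The first bound yields $\frac1K\sum_re^{-a\cdot v_r}\le\frac14e^{s-R}\le\frac14e^{-R/2}$. This implies condition 2 of Definition 2.

The second bound yields $\mathbb E_z[e^{a\cdot\xi(z)}]\le e^{2s}$. By Markov's inequality and (11),
$$\mathbb P_v(a\cdot v\ge3s)\le e^{-s}+2^{-D/4}\le e^{-L},\qquad L=\min\{s,D\}/8\ge6.$$
Apply Lemma A with $x=3s$ and $x'=R/2\ge12s$. The exponent is $LR^2/(2304s^2)$. If $s\le D$, it equals $R^2/(768S)\ge D/768$. If $s>D$, it is at least $D/32$, because $R\ge24s$. This proves condition 1. ∎

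*Proof of Lemma 4(b).* Let $F=\log(\mathrm dq_g/\mathrm d\mu^\circ)$. Pinsker's inequality gives $\mathbb E_{\mu^\circ}|e^F-1|\le18\kappa^{1/4}\sqrt S$. If $|F|\ge\sqrt S$, then $|e^F-1|\ge\sqrt S/(1+\sqrt S)$. Since $S<2000$,
$$\mu^\circ(|F|\ge\sqrt S)\le C\kappa^{1/4}.$$

For some constant $\beta$, we have $F=\beta-a\cdot\xi(z)$ on the decoy plateau with address $z$. Likewise, $F=\beta+R-a\cdot v_r$ on the plateaus of band $r\ge1$. By the table, each of these two families has $\mu^\circ$-mass bounded below by an absolute constant. That mass is split equally among the addresses and the bands, respectively. For small $\kappa$, it follows that
$$|\beta-a\cdot\xi(z)|<\sqrt S,\qquad|\beta+R-a\cdot v_r|<\sqrt S$$
for all but a $10^{-3}$ fraction of the addresses $z$ and of the indices $r$.

The first inequality holds for some pair $\pm z$, so $|\beta|<\sqrt S$. Also $R\ge\sqrt{DS}\ge16\sqrt S$. The second inequality then gives $a\cdot v_r\ge R-2\sqrt S\ge R/2$, which proves condition 2.

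By (11), $\mathbb P_v(a\cdot v\ge2\sqrt S)\le10^{-3}+2^{-D/4}\le e^{-6}$. Lemma A with $x=2\sqrt S$ and $x'=R/2$ gives the exponent $6R^2/(1024S)\ge D/768$. This proves condition 1. ∎

### B.3 Short Messages Contain No Key

The principle that a short state cannot reproduce many random labels is standard in random-oracle cryptography (e.g., Dziembowski et al., 2011). Here it must be combined with the decoder's second option, which is to correlate with a vector it has never read.

*Proof of Lemma 5.* By (10) and the choice of $c_0,C_0$,
$$M\le10^{-4}KD,\qquad\log N\le10^{-4}D,\qquad p(N+1)\le10^{-3}.$$
Truncate the method so that it respects its budget on every sequence of answers. Likewise, truncate the decoder to $N$ probes on every input. Runs on valid instances are unaffected.

**Step 1: separating addresses from the sampler.** For $\theta$ in one of the bands $0,\dots,K$, define its *type* by erasing the signs that form its address and recording whether its cell is active. For any other $\theta$, the type is $\theta$ itself.

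Because $|\mathcal A_r|$ is fixed, the law of the type under $q_g$ depends only on $g$ and $v_1,\dots,v_K$. Given a type in band $r$, the address is uniform on $\mathcal A_r$ or on its complement.

For each band $r$, draw two tapes in advance. One holds $N$ i.i.d. uniform addresses from $\mathcal A_r$, and the other holds $N$ from its complement. We simulate the sampler exactly by drawing a type with fresh randomness and reading the next address from the appropriate tape. Let $\mathcal B_r\subset\mathcal A_r$ be the set of addresses on the first tape.

**Step 2: an ideal run.** Keep this sampler, but answer all probes as though the active sets were the $\mathcal B_r$. The resulting *ideal run* is a function of the tapes, the $v_r$, the seed, and the randomness used for types.

Given these, $\mathcal A_r$ is uniform among the sets of size $p2^D$ consistent with its tapes. An address outside $\mathcal B_r$ is therefore active with probability at most $p2^D/(2^D-2N)\le2p$. The real and ideal runs agree until a probe falls in some $\mathcal A_r\setminus\mathcal B_r$. Hence they differ with probability at most $2pN$.

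**Step 3: one fixed message.** Fix the seed and a pair $(t,w)$, and run the decoder with ideal probes. Say that it *opens* band $r$ when it first probes a cell of that band with address in $\mathcal B_r$. At that moment, reveal $\mathcal B_r$ and, if $r\ge1$, also $v_r$.

The sets $\mathcal B_r$ and the vectors $v_r$ are mutually independent. Given its size, which is at most $N$, each $\mathcal B_r$ is uniform. For an unopened band, the history reveals only that $\mathcal B_r$ avoids at most $N$ addresses. Each probe therefore opens a new band with conditional probability at most $N/(2^D-N)\le2N2^{-D}$. A union bound over the opening times shows that at least $i$ bands are opened with probability at most $(2N^22^{-D})^i$.

Given the full history, the output $a$ is fixed, and the $v_r$ of unopened bands are still independent and uniform. Fix $J\subset\{1,\dots,K\}$ with $|J|=\lceil K/2\rceil$. Consider the event that condition 1 of Definition 2 holds and that $a\cdot v_r\ge R/2$ for all $r\in J$. Summing over the set $J'$ of opened bands in $J$, its probability is at most
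$$\sum_{J'\subset J}(2N^22^{-D})^{|J'|}e^{-D|J\setminus J'|/768}=\big(2N^22^{-D}+e^{-D/768}\big)^{|J|}\le e^{-KD/1600}.$$

**Step 4: all messages.** Take a union bound over $J$, $t$ and $w$. The ideal decoder produces a key on some input with probability at most
$$N2^{M+K}e^{-KD/1600}\le10^{-3}.$$
This bound holds however the controller selects its messages. Adding the probability $2pN$ from Step 2 proves (a).

For (b), omit the first tape of band $0$ and set $\mathcal B_0=\emptyset$. Halt both runs as soon as the sampler draws an active type in band $0$, and count $\theta_{\rm out}$ as one more probe. On the event in (b), the real run has a probe in some $\mathcal A_r\setminus\mathcal B_r$ before halting. The first such probe also occurs in the ideal run. The argument of Step 2 bounds the probability of this by $2p(N+1)\le0.01$. ∎
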